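# When Adaptive Crawling with Cautious Users Can Beat the Greedy Ratio

Claude

*Autonomous unpublished manuscript*

Abstract—**In Adaptive Crawling with Cautious Users (ACCU), a socialbot sends $k$ friend requests in an uncertain network, and a cautious user accepts only after sharing enough friends with it. The known approximation ratio is $1-e^{-\lambda}\le\lambda$, where $\lambda$ is the adaptive submodular ratio, minimized over all states of the edges and users. We lower the exponent of $\lambda$. Let $p$ and $q$ be the smallest edge probability and acceptance probability next to a cautious user. A deterministic polynomial-time policy attains ratio $q\sqrt{p\lambda}/9$ when $k\ge 3/\sqrt{p\lambda}$. A randomized one attains $q\lambda^{2/3}/34$ when $k\ge3\lambda^{-2/3}$, whatever the edge probabilities are. Assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP, the exponent $1/2$ is optimal even for $p=q=1$, and without a lower bound on $q$ no polynomial-time policy attains $4\lambda$.**

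Index Terms—**Adaptive Crawling, Threshold Acceptance, Non-submodular Optimization, Hardness of Approximation**

## I. Introduction

A socialbot that befriends members of an Online Social Network (OSN) can read much of their private data, and some of their friends' data as well. To judge how exposed a network is, one needs to know how much an efficient attacker can collect with a limited number of friend requests.

Li, Pan, Tong and Pan [1] posed this question for networks with *cautious* users, who accept a request only when they have enough mutual friends with the sender. Their problem, ACCU, is not adaptive submodular. Their main theorem gives the pure greedy policy a ratio of $1-e^{-\lambda}$, where $\lambda$ is the smallest submodularity ratio of any realization. When cautious users are much more valuable than their neighbors, $\lambda$ is small and this guarantee is about $\lambda$.

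Greedy cannot beat order $\lambda$, because it never invests in a cautious user who is still out of reach. Our starting point is a trade-off. A cautious user who is cheap to reach can be targeted directly. One who is expensive to reach forces the optimal policy to befriend many of its neighbors, and $\lambda$ lets us charge its benefit to *each* of them. Balancing the two cases produces a square root. There are two challenges in making this work. An attempt on a cautious user may have to be abandoned midway, and cautious users expose friends of their own, whose benefits overlap.

Let $p$ be the smallest probability of an edge at a cautious user, $q$ the smallest acceptance probability of a neighbor of a cautious user, and $\theta$ the smallest threshold. We prove the following.

- A deterministic polynomial-time policy, Rate-Greedy Campaigns (RGC), has ratio $q\sqrt{p\lambda}/9$ when $k\ge3/\sqrt{p\lambda}$. For all budgets and probabilities it also has ratio $\theta\lambda/(2(1-\lambda+\theta\lambda))$ (Theorem 1).
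- A randomized variant has ratio $q\lambda^{2/3}/34$ when $k\ge3\lambda^{-2/3}$, with no dependence on $p$ (Theorem 2).
- Assume the Small Set Expansion Hypothesis (SSEH) and NP $\not\subseteq$ BPP. Then the exponent $1/2$ cannot be lowered, and some dependence on $q$ is needed to beat order $\lambda$ (Theorem 3).

Neither policy needs to know $\lambda$. The square-root bound exceeds $1-e^{-\lambda}$ whenever $\lambda<pq^2/81$, and the threshold bound does so whenever $\theta\ge3$ and $\lambda<1/4$. Outside these ranges the bound of [1] can be the larger one. We take $\lambda$ over all realizations. If those of probability zero are excluded, Theorems 1 and 2 hold provided that no edge is certain.

**Related Works.** Crawling with probabilistic acceptance was studied in [2], [3], using the adaptive framework of [4]. The submodularity ratio $\gamma$ and the greedy bound $1-e^{-\gamma}$ are due to Das and Kempe [5]. Bian et al. [6] refined the bound by curvature, and Fujii and Sakaue [7] gave a general adaptive version. These are all guarantees for greedy, so by Example 1 below they cannot beat order $\lambda$ on ACCU. Harshaw et al. [8] showed that $1-e^{-\gamma}$ is optimal in the value oracle model, so an improvement has to use the structure of the problem. Active friending [9] also involves thresholds, but minimizes the cost of reaching one target. We know of no earlier guarantee for ACCU of larger order than $\lambda$.

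We borrow several ideas. Greedy selection of bundles is a known way to handle complementarity [10], [11]. Ranking stopped processes by reward per unit of time is the idea of the Gittins index [12]. Lemma 5 is a relative of the ordering rules for $k$-out-of-$n$ testing [13], [14], with the added option to quit. The auxiliary policy in Lemma 8 follows adaptive seeding [15], with the greedy analysis of [4].

**Organization.** Section II fixes the model. Section III presents the policies and proves their guarantees. Section IV proves the hardness results, and Section V concludes.

## II. Problem Formulation

### A. Models

We use the models of [1].

**Network Model.** The users form a graph $G=(V,E)$, in which $N(u)$ is the neighborhood of $u$. Each edge $uv$ *exists* with probability $p_{uv}>0$. The attacker starts with no friends. When a user becomes its friend, the attacker learns which edges at that user exist.

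**Friend Request Acceptance Models.** The users are split into reckless users $V_R$ and cautious users $V_C\neq\emptyset$. A reckless user $u$ has a hidden acceptance bit, equal to 1 with probability $q_u$. All acceptance bits and edges are independent.

A *hit* on a cautious user $v$ is a friend of the attacker joined to $v$ by an existing edge. The user $v$ accepts exactly when it has at least $\theta_v\ge1$ hits. As in [1], no two cautious users are adjacent and $|N(v)|\ge\theta_v$.

**Benefit Model.** A friend $u$ is worth $B_f(u)$ and a friend-of-friend is worth $B_{fof}(u)$, where $B_f\ge B_{fof}\ge0$. Put $b=B_f-B_{fof}$, and extend these functions to sets by summation. Let $\Gamma(F)$ consist of $F$ and all users joined to $F$ by existing edges. The friend set $F$ is worth
$$B(F)=b(F)+B_{fof}(\Gamma(F)).$$

### B. Problem Definition

**Definition 1** (ACCU [1]). *Find an adaptive policy that sends at most $k$ requests and maximizes the expected benefit of its friend set.*

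A *realization* $\phi$ assigns 0 or 1 to every edge and acceptance bit. Let $f(S,\phi)$ be the benefit of requesting the users of $S$, reckless users first, and let $\rho_T(S)=f(S\cup T,\phi)-f(S,\phi)$.

**Definition 2** (Adaptive Submodular Ratio [1]). *$\lambda$ is the largest number in $[0,1]$ such that, for all $\phi$, $S$ and $T$,*
$$\sum_{u\in T\setminus S}\rho_{\{u\}}(S)\ge\lambda\,\rho_T(S).\tag{1}$$

We assume $\lambda>0$ and write $\Lambda=(1-\lambda)/\lambda$. Our guarantees use (1) only through Lemma 2. If every edge has probability below 1, as in the experiments of [1], our applications of that lemma need only realizations of positive probability.

A *state* $\omega$ is a history of requests and observations. It determines the requested set $Q_\omega$, the friend set $F_\omega$ and the set $Y_\omega=\Gamma(F_\omega)$. The *deficit* $d_v(\omega)$ of a cautious user $v\notin F_\omega$ is $\theta_v$ minus its number of hits. We call $v$ *locked* if the deficit is positive and *unlocked* otherwise. For $u\notin F_\omega$, put
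$$a(u|\omega)=b(u)+B_{fof}(u)\mathbf 1[u\notin Y_\omega],\qquad w(u|\omega)=a(u|\omega)+\sum_{x\in N(u)\setminus Y_\omega}p_{ux}B_{fof}(x).$$
Thus $w(u|\omega)$ is the expected gain if $u$ becomes a friend. It never increases along a run.

## III. The Campaign Algorithm and Its Theoretical Guarantees

### A. The Algorithm

Suppose that $\ell$ requests remain at state $\omega$. RGC considers two kinds of action and gives each a *rate*.

A *single request* goes to an unrequested reckless user $u$, with rate $q_uw(u|\omega)$, or to an unlocked cautious user $v\notin F_\omega$, with rate $w(v|\omega)$.

A *campaign* has a locked target $v$, a cutoff $\varepsilon$ and a stopping rule. Sort the unrequested users $u\in N(v)$ with $p_{uv}\ge\varepsilon$ by *nondecreasing* hit probability $q_up_{uv}$, and keep at most the first $\ell-1$. The campaign requests the users of this list in order, and makes at least one request. After $d_v(\omega)$ new hits it requests $v$ and ends. It also ends when the list runs out or the stopping rule quits. If it makes $n$ requests to the list in expectation and reaches $v$ with probability $P$, its rate is
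$$\frac{w(v|\omega)\,P}{n+P}.$$

**Algorithm 1: Rate-Greedy Campaigns (RGC)**

```
Input: an ACCU instance with budget k
ω ← empty state;  ℓ ← k
while ℓ > 0 and some action is available do
    find an action of largest rate at ω
    carry it out and update ω
    subtract from ℓ the number of requests sent
```

Each target has at most $|N(v)|$ distinct lists, and the best stopping rule for a list can be found in polynomial time. Indeed, let $r_j$ be the $j$th hit probability. For $0\le i<d_v(\omega)$, let $y_{j,i}$ be the probability of requesting the $j$th user after $i$ new hits. Up to scaling, the achievable vectors are the nonzero nonnegative solutions of
$$y_{1,i}=0\ \ (i>0),\qquad y_{j+1,i}\le r_jy_{j,i-1}+(1-r_j)y_{j,i},$$
where $y_{j,-1}=0$. Both $n$ and $P$ are linear in $y$, so normalizing $n+P=1$ gives a linear program for the best rate. Backward induction, with that rate as the price of a request, gives a deterministic rule attaining it.

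### B. Theoretical Guarantee

We first show why greedy has to be replaced. The following bound is also used in Section IV.

**Lemma 1.** *If $B_{fof}\equiv0$ and $B_f(N(u)\cap V_C)\le\Lambda_0B_f(u)$ for all $u\in V_R$, then $\lambda\ge1/(1+\Lambda_0)$.*

*Proof.* Fix $\phi,S,T$. Each friend gained by adding $T$ to $S$ is an accepting reckless user in $T\setminus S$, a cautious neighbor of such a user, or a cautious user in $T\setminus S$ already unlocked by $S$. Each user $u$ of the first or third kind has $\rho_{\{u\}}(S)\ge B_f(u)$. Those of the second kind are together worth at most $\Lambda_0$ times those of the first. □

**Example 1.** Let $k$ be even, $B_{fof}\equiv0$, and all probabilities be 1. Take $k$ reckless users of benefit 1, each with a private cautious neighbor of threshold 1 and benefit $\Lambda_0$. Add $k$ isolated reckless users of benefit 2. Lemma 1, together with (1) for one adjacent pair, gives $\lambda=1/(1+\Lambda_0)$. Greedy earns $2k$, while $k/2$ pairs earn $k/(2\lambda)$. So greedy has ratio at most $4\lambda$.

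Our analysis has three steps. We extract charging inequalities from (1), relate the rates of RGC to its benefit, and then bound what the optimal policy gains from each cautious user.

**Lemma 2.** *Let $\omega$ be a state, and let $u$ and the members of a set $S'\not\ni u$ be unrequested reckless users. Let $D$ be a set of locked neighbors of $u$ such that each $v\in D$ has at least $d_v(\omega)-1$ neighbors in $S'$. Let $X$ be a set of neighbors of $D$ outside $Y_\omega\cup S'\cup\{u\}$. With $D_1=\{v\in D:\theta_v=1\}$,*
$$b(D)+B_{fof}(X)\le\Lambda\big(a(u|\omega)+B_{fof}(D_1)\big).$$

*Proof.* Put $S=F_\omega\cup S'$ and $T=D\cup\{u\}$. Take a realization in which all reckless users of $S\cup\{u\}$ accept and exactly these edges exist:

- the edges seen to exist at $\omega$;
- the edges from $u$ to $D$;
- $d_v(\omega)-1$ edges from each $v\in D$ to $S'$;
- one edge from each $x\in X$ to $D$.

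Requesting $S$ befriends all of $S$ and gives each $v\in D$ exactly $\theta_v-1$ hits. Hence $\rho_{\{v\}}(S)=0$ for $v\in D$, and
$$\rho_{\{u\}}(S)=a(u|\omega)+B_{fof}(D_1),\qquad \rho_T(S)=\rho_{\{u\}}(S)+b(D)+B_{fof}(X).$$
Now apply (1). □

Fix an optimal policy $\pi^*$, with expected benefit OPT. We may take it to be deterministic and never to send a request that is known to fail. Let $A$ and $C$ be its final sets of reckless and cautious friends, and $k_R$ its number of requests to reckless users. Then $k_R+|C|\le k$. Since $C\subseteq\Gamma(A)$, we also have
$$B_f(A)+B_{fof}(C)\le B(A).\tag{2}$$

**Corollary 1.** *For any pairwise disjoint sets $X_v\subseteq N(v)\setminus A$, $v\in C$,*
$$\sum_{v\in C}\theta_v\big(b(v)+B_{fof}(X_v)\big)\le\Lambda B(A).\tag{3}$$
*If $q>0$, then also*
$$\sum_{v\in V_C:\ \theta_v\ge2}b(v)\,|A\cap N(v)|\le\Lambda B(A).\tag{4}$$

*Proof.* Use Lemma 2 at the empty state, where $a(u|\omega)=B_f(u)$.

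For (3), let each $v\in C$ designate $\theta_v$ of its hits. For $u\in A$, let $D$ be the set of users that designate $u$, and take $S'=A\setminus\{u\}$ and $X=\bigcup_{v\in D}X_v$. Sum over $u\in A$ and use (2), noting that a user of threshold 1 lies in only one of the sets $D$.

For (4), let $D$ be the set of all cautious neighbors of $u$ of threshold at least 2, let $S'$ consist of their neighbors other than $u$, and take $X=\emptyset$. Sum over $u\in A$. □

Run RGC and $\pi^*$ separately on the same random realization. Both are decision trees over independent bits. So, given any initial parts of the two runs, the bits seen by neither are independent and keep their original distributions. We use this fact throughout.

Let ALG be the expected benefit of RGC. Let $\bar\omega$ be its final state, with sets $\bar Q,\bar F,\bar Y$. For $1\le s\le k$, let $R_s$ be the rate of the action containing the $s$th request. If RGC runs out of actions, each unused request counts as an action of rate 0 started at $\bar\omega$. Call a state *early* if RGC starts an action there with one of its first $\lceil k/2\rceil$ requests, and put $R^*=\min_{s\le\lceil k/2\rceil}R_s$.

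**Lemma 3.** *$\mathbb E[\sum_sR_s]\le\mathrm{ALG}$. In particular, $\mathbb E[kR^*]\le2\,\mathrm{ALG}$.*

*Proof.* It suffices to show that, given its starting state $\omega$, an action gains in expectation at least its rate times its expected length. This is clear for single requests.

Suppose a campaign is about to request its target $v$. Each $x\in N(v)\setminus Y_\omega$ has either become a friend, so that $B_{fof}(x)$ is collected, or has an unobserved edge to $v$. The conditional expected gain of the whole campaign is therefore at least $w(v|\omega)$. This happens with probability $P$, and the gain is nonnegative otherwise. □

**Lemma 4.** *$\mathbb E[B(\bar F\cup A)]\le\mathrm{ALG}+\mathbb E[k_R\min_sR_s]$. In particular, $\mathbb E[B(A)]\le2\,\mathrm{ALG}$.*

*Proof.* Condition on $\bar\omega$, and add the members of $A$ to $\bar F$ in the order in which $\pi^*$ requests them. A user in $\bar Q$ adds nothing.

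Suppose $\pi^*$ requests a reckless user $u\notin\bar Q$ when the current set is $F$. The acceptance bit of $u$ is unobserved. A user $x\notin\Gamma(F)$ is a friend in neither run, since the cautious friends of $\pi^*$ so far lie in $\Gamma(F)$. So the edges from $u$ to such users are unobserved too. The expected increase is thus at most $q_uw(u|\bar\omega)$. This is at most every $R_s$, because RGC could always have requested $u$. The second claim follows from Lemma 3. □

The next lemma explains the order used in a campaign. Consider a game with a set $I$ of items, where item $i$ is independently a hit with probability $r_i>0$. A player tests items one at a time, each at most once, and may quit at any time. The player pays $z\ge0$ *per hit*, and wins a prize $\alpha\ge0$ on reaching $d$ hits.

**Lemma 5.** *Some optimal strategy tests the items in nondecreasing order of $r_i$ until it wins or quits.*

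*Proof.* Let $J(I,d)$ be the value of the game. Then $J(I,0)=\alpha$. For $d\ge1$, $J(I,d)$ is the maximum of 0 and the quantities
$$J_i(I,d)=r_i\big(J(I-i,d-1)-z\big)+(1-r_i)J(I-i,d),\qquad i\in I.$$
It suffices to prove $J_i(I,d)\le J_j(I,d)$ when $i\neq j$ and $\beta=r_j/r_i\le1$.

The payoff of a fixed decision tree is affine in $r_j$, so $J(I-i,e)$ is convex in $r_j$ for every $e\ge 0$. Replacing $r_j$ by $r_i$ turns this value into $J(I-j,e)$. Replacing $r_j$ by 0 turns it into $J(I-i-j,e)$. Therefore
$$J(I-i,e)\le\beta J(I-j,e)+(1-\beta)J(I-i-j,e).$$
Using this for $e=d-1$ and $e=d$ gives
$$J_i(I,d)\le\beta\Big[r_i\big(J(I-j,d-1)-z\big)+(1-r_i)J(I-j,d)\Big]+(1-\beta)J_i(I-j,d).$$
Since $J_i(I-j,d)\le J(I-j,d)$ and $\beta r_i=r_j$, the right side is at most $J_j(I,d)$. □

For the next two lemmas assume $q>0$, and fix parameters
$$\varepsilon\in(0,1],\qquad\kappa=\varepsilon q,\qquad0<L\le\kappa k/3.$$
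They appear only in the analysis. We use the following terms.

- An edge at a cautious user is *strong* if its probability is at least $\varepsilon$, and *weak* otherwise. Put $\bar\varepsilon=\varepsilon$ if there is a weak edge, and $\bar\varepsilon=0$ if not.
- A cautious user $v$ is *small* if $\theta_v<L$.
- A cautious user $v$ is *poor* at $\omega$ if it is locked and has fewer than $d_v(\omega)/\kappa$ strong edges to unrequested users.
- $\mathcal S_v$ is the event that $\pi^*$ befriends $v$ and that all its hits on $v$ at that time use strong edges.

Finally, put
$$c(v|\omega)=\sum_{x\in N(v)\setminus(Y_\omega\cup Q_\omega)}p_{vx}B_{fof}(x).$$

**Lemma 6.** *Let $\omega$ be an early state with largest rate $R$, and let $v\notin F_\omega$ be small.*

*(i) If $v$ is not poor, then $w(v|\omega)\le(1+2L/\kappa)R$.*

*(ii) If $v$ is poor, then $(b(v)-R)\Pr[\mathcal S_v\mid\omega]\le\frac R\kappa\,\mathbb E\big[|A\cap N(v)|\bigm|\omega\big]$.*

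*(iii) If $v$ is poor and $v\in C$, then $c(v|\omega)\le\frac{L}{\kappa q}R+\bar\varepsilon\big(\frac{\Lambda+L}{q}R+\Lambda B_{fof}(v)\big)$.*

*Proof.* Write $d=d_v(\omega)$, and let $U$ be the set of unrequested users with a strong edge to $v$. Each of them is a hit with probability at least $\kappa$. So a campaign on $U$ with $n$ expected list requests has at least $\kappa n$ expected hits. As $v$ is small, $k>3$. The remaining budget $\ell$ then satisfies $\ell-1\ge\lfloor k/2\rfloor\ge k/3>d/\kappa$.

(i) If $v$ is unlocked, then $w(v|\omega)\le R$. Otherwise the list for cutoff $\varepsilon$ has at least $\lceil d/\kappa\rceil$ users. Consider the campaign that never quits. A median of a binomial variable is at least the integer part of its mean [16], so $P\ge1/2$. The campaign has at most $d$ hits, so $n\le d/\kappa$. Its rate is at most $R$, which gives
$$w(v|\omega)\le R(1+n/P)\le R(1+2d/\kappa).$$

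(ii) We may assume $b(v)>R$. Consider the game on $U$ with prize $b(v)-R$ and price $R/\kappa$. All of $U$ fits in the list. So by Lemma 5, some optimal strategy either quits at once or is an available campaign. In the second case its payoff is at most
$$(b(v)-R)P-Rn\le w(v|\omega)P-R(n+P)\le0.$$
The game therefore has value 0.

Given $\omega$, follow $\pi^*$ until it stops, befriends $v$, or has $d$ hits in $U$. Up to that time, each of its requests to a user $u\in U$ is a hit with conditional probability $q_up_{uv}$. These requests thus form a randomized strategy for the game, which pays for at most $|A\cap N(v)|$ hits. At most $\theta_v-d$ hits of $\pi^*$ on $v$ lie in $Q_\omega$, because such users are also hits at $\omega$. So the strategy wins on $\mathcal S_v$. Its expected payoff is at most 0, which proves (ii).

(iii) Every unrequested $x\in N(v)$ has $a(x|\omega)\le R/q$. In particular, $B_{fof}(x)\le R/q$ if also $x\notin Y_\omega$. Since $|U|<L/\kappa$, the strong edges contribute at most $LR/(\kappa q)$ to $c(v|\omega)$.

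As $v\in C$, at least $d$ hits of $\pi^*$ on $v$ lie outside $Q_\omega$. Choose $d$ of them, call one $u$, and let $S'$ be the rest. Apply Lemma 2 with $D=\{v\}$ and $X=N(v)\setminus(Y_\omega\cup Q_\omega\cup S'\cup\{u\})$. Adding back the chosen users gives
$$B_{fof}\big(N(v)\setminus(Y_\omega\cup Q_\omega)\big)\le\Lambda\big(R/q+B_{fof}(v)\big)+dR/q.$$
The weak edges contribute at most $\bar\varepsilon$ times this amount. □

We now sum over the cautious users. Let $O_1=\mathbb E[b(\{v\in C:\theta_v=1\})]$.

**Lemma 7.**
$$\mathrm{OPT}\le\Big(2+\frac1q+\frac{4L}{\kappa q}+\frac{4\Lambda}L+\bar\varepsilon\,\frac{6\Lambda+2L}q\Big)\mathrm{ALG}+\mathbf 1[\bar\varepsilon>0]\,O_1.$$

*Proof.* Let $C'=C\setminus\bar F$, and let $Z$ be the set of neighbors of cautious users that rejected RGC. Assign each user in $\Gamma(C')\setminus(\Gamma(\bar F\cup A)\cup Z)$ to one $v\in C'$ joined to it by an existing edge. Let $X_v$ be the set assigned to $v$. It avoids $A\cup\bar Y\cup\bar Q$, and
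$$B(A\cup C)\le B(\bar F\cup A)+B_{fof}(Z)+\sum_{v\in C'}\big(b(v)+B_{fof}(X_v)\big).\tag{5}$$

*The first two terms.* A request to a neighbor of a cautious user is at most $(1-q)/q$ times as likely to be rejected as to be accepted. Hence $\mathbb E[B_{fof}(Z)]\le(1/q-1)\mathrm{ALG}$. By Lemma 4, the first two terms of (5) have total expectation at most
$$\mathrm{ALG}/q+\mathbb E[k_RR^*].\tag{6}$$

*Users that are not small.* By (3) and Lemma 4, their expected contribution to (5) is at most
$$(2\Lambda/L)\,\mathrm{ALG}.\tag{7}$$

*Small users.* Condition on $\bar\omega$ and on the run of $\pi^*$ up to its request to some $v\notin\bar F$. The edges from $v$ to users who are friends in neither run are unobserved, and $X_v$ contains only such users. So in expectation we may bound $B_{fof}(X_v)$ by $c(v|\bar\omega)$.

Let $\mathcal H_v$ be the event that, at some early state with largest rate $R$, the user $v$ is poor and
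$$b(v)>\big(1+L/(\kappa q)\big)R.\tag{8}$$
Take an early state $\omega$ with rate $R^*$. We have $c(v|\bar\omega)\le c(v|\omega)$ and $b(v)+c(v|\omega)\le w(v|\omega)$. So on every run, Lemma 6(i) and (iii) give, for each small $v\in C'$,
$$b(v)+c(v|\bar\omega)\le\Big(1+\frac{2L}{\kappa q}+\bar\varepsilon\frac{\Lambda+L}q\Big)R^*+\bar\varepsilon\Lambda B_{fof}(v)+b(v)\mathbf 1[\mathcal H_v].\tag{9}$$
Recall that $\mathbb E[(k_R+|C|)R^*]\le2\,\mathrm{ALG}$ by Lemma 3, and $\mathbb E[B_{fof}(C)]\le2\,\mathrm{ALG}$ by (2) and Lemma 4. Hence (6), plus the expected sum over $v$ of the first two terms on the right of (9), is at most
$$\Big(\frac1q+2+\frac{4L}{\kappa q}+2\bar\varepsilon\frac{\Lambda+L}q+2\bar\varepsilon\Lambda\Big)\mathrm{ALG}.\tag{10}$$

*The last term of (9), for $\theta_v\ge2$.* The *first* early state that witnesses $\mathcal H_v$ is reached at a stopping time, so we may condition on it. At this state $\omega$, Lemma 6(ii) and (8) give
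$$\Pr[\mathcal S_v\mid\omega]\le(q/L)\,\mathbb E\big[|A\cap N(v)|\bigm|\omega\big].$$
Also, the probability that $\pi^*$ obtains a hit on $v$ through a weak edge before befriending $v$ is at most $\bar\varepsilon\,\mathbb E|A\cap N(v)|$. Therefore
$$\Pr[\mathcal H_v\text{ and }v\in C]\le(q/L+\bar\varepsilon)\,\mathbb E|A\cap N(v)|.$$
Multiply by $b(v)$ and sum. By (4) and Lemma 4, the total is at most
$$2\Lambda(1/L+\bar\varepsilon)\,\mathrm{ALG}.\tag{11}$$

*The last term of (9), for $\theta_v=1$.* These users contribute at most $O_1$. If there is no weak edge, they contribute nothing. To see this, take a state that witnesses $\mathcal H_v$. If $v$ had an unrequested neighbor, the campaign that tries only one user would give $b(v)\le(1+1/\kappa)R$. This contradicts (8), since $L>\theta_v=1$. So every neighbor of $v$ has been requested and none is a hit, which implies $v\notin C$.

Adding (7), (10), (11) and this last contribution proves the lemma. □

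**Theorem 1.** *RGC has approximation ratio at least*
$$\max\left\{\frac q9\min\Big\{\sqrt{p\lambda},\ \frac{pk\lambda}3\Big\},\ \ \frac{\theta\lambda}{2(1-\lambda+\theta\lambda)}\right\}.$$
*In particular, its ratio is at least $q\sqrt{p\lambda}/9$ when $k\ge3/\sqrt{p\lambda}$.*

*Proof.* For the first bound we may assume $q>0$. For any $\varepsilon\in(0,1]$, put
$$m=q\min\{\sqrt{\varepsilon\lambda},\ \varepsilon k\lambda/3\},\qquad L=m/\lambda.$$
Then $L\le\kappa k/3$. Since $m^2\le\kappa q\lambda$ and $m\le q\sqrt\lambda$,
$$2+\frac1q+\frac{4L}{\kappa q}+\frac{4\Lambda}L\le\frac{3\sqrt\lambda+4+4(1-\lambda)}m\le\frac9m.\tag{12}$$
Take $\varepsilon=p$. There is then no weak edge, and Lemma 7 gives $\mathrm{OPT}\le9\,\mathrm{ALG}/m$.

For the second bound, split $\Gamma(C)\setminus\Gamma(A)$ into sets $X_v\subseteq N(v)$, $v\in C$. Inequality (3) gives $B(A\cup C)\le(1+\Lambda/\theta)B(A)$. By Lemma 4, $\mathrm{OPT}\le2(1+\Lambda/\theta)\mathrm{ALG}$. □

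To remove the dependence on $p$, we need to recover the term $O_1$. Let $g(F)$ be the sum of the $\lceil k/2\rceil$ largest values $b(v)$ among the users of threshold 1 that have a hit in $F$, or of all these values if there are fewer.

The *seeding policy* makes up to $\lfloor k/2\rfloor$ requests to reckless users, each time maximizing the expected increase of $g$. It then requests the cautious users counted in $g$. We have
$$g(F)=\int_0^\infty\min\big\{\lceil k/2\rceil,\ |\{v:\theta_v=1,\ v\text{ has a hit in }F,\ b(v)>t\}|\big\}\,dt.$$
So the expected increases reduce to distributions of sums of independent bits, and can be computed in polynomial time.

**Lemma 8.** *For $k\ge2$, the seeding policy has expected benefit at least $O_1/8$.*

*Proof.* Since $|C|\le k$, we have $O_1\le2\,\mathbb E[g(A)]$. Let $\omega$ be a state of the first phase, and let $\Delta$ be the largest expected increase of $g$ there. Add the members of $A$ to $F_\omega$ in the order of $\pi^*$.

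When $\pi^*$ requests a reckless $u\notin Q_\omega$, the acceptance bit of $u$ is unobserved. So are its edges to cautious users that have no hit in either run. As $g$ is a monotone submodular function of the set of users with a hit, the expected increase is at most $\Delta$. Hence $\mathbb E[g(A)\mid\omega]\le g(F_\omega)+k\Delta$.

Each step therefore closes at least a $1/k$ fraction of the expected gap to $\mathbb E[g(A)]$. After $\lfloor k/2\rfloor\ge k/3$ steps, the expected value of $g$ is at least $(1-e^{-1/3})O_1/2\ge O_1/8$. The second phase collects this amount. □

**Theorem 2.** *Run RGC or the seeding policy, each with probability $1/2$. If $k\ge3\lambda^{-2/3}$, this policy has approximation ratio at least $q\lambda^{2/3}/34$, for arbitrary edge probabilities.*

*Proof.* Assume $q>0$, and take $\varepsilon=\lambda^{1/3}$ in (12). Then $m=q\lambda^{2/3}$ and $L=q\lambda^{-1/3}$. Both $\Lambda$ and $L$ are at most $1/\lambda$, so $\bar\varepsilon(6\Lambda+2L)/q\le8/m$. Lemma 7 gives
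$$\mathrm{OPT}\le\frac{17}m\mathrm{ALG}+O_1\le\frac{17}m\Big(\mathrm{ALG}+\frac{O_1}8\Big).$$
By Lemma 8, the last bracket is at most twice the expected benefit of the policy. □

## IV. Hardness Results

We use two known consequences of SSEH [17] and NP $\not\subseteq$ BPP. In each, no randomized polynomial-time algorithm distinguishes YES instances from NO instances.

**(H1)** (Manurangsi [18], the gap form of Theorem 3.) Fix $\xi\in(0,1/2)$. The input is a bipartite graph with $n$ vertices on each side. YES: it has a biclique with at least $n^{1-\xi}$ vertices on each side. NO: it has no biclique with at least $n^\xi$ vertices on each side.

**(H2)** (Raghavendra, Steurer and Tulsiani [19]; see [18, Section 3].) For all $\eta>0$ and $M\ge1$, there is $\delta>0$ for which the following problem is hard. The input is a symmetric stochastic $n\times n$ matrix $K$, and we write $K(S,T)=\sum_{x\in S,y\in T}K(x,y)$. YES: some set $S$ of size $\delta n$ has $K(S,S)\ge(1-\eta)\delta n$. NO: every set $S$ of size at most $M\delta n$ has $K(S,S)\le\eta M\delta n$.

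**Theorem 3.** *Assume SSEH and NP $\not\subseteq$ BPP, and consider randomized polynomial-time policies.*

*(a) For all constants $c,\gamma>0$, no policy has ratio $c\lambda^{1/2-\gamma}$ on all instances with $p=q=1$ and $k\ge3/\sqrt\lambda$.*

*(b) For every fixed rational $\lambda_0\in(0,1/4)$, no policy has ratio $4\lambda_0$ on all instances with $\lambda\ge\lambda_0$, even if $p=1$ and all thresholds are 2.*

*Proof.* In both reductions all edges are certain and $B_{fof}\equiv0$. The total benefit is polynomially bounded, so a policy's expected benefit can be estimated by simulation. It thus suffices to separate this expectation in the YES and NO cases.

(a) We may assume $\gamma<1/2$. Use (H1) with $\xi=\gamma/2$, and let $t=\lceil n^{1-\xi}\rceil$. The reckless users are the right vertices and one extra user, the hub. They always accept and have benefit $100/n$. The cautious users are the left vertices and have benefit 1. Each cautious user is joined to the hub and to its *non-neighbors* on the right, and its threshold equals its degree. Let $k=n+1-\lceil t/2\rceil$.

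For $n\ge8$, Lemma 1 gives $\lambda\ge1/(1+n^2/100)\ge36/n^2$. Hence $k\ge n/2\ge3/\sqrt\lambda$.

In the YES case, fix a $t\times t$ biclique. Request the hub, the $n-t$ right vertices outside the biclique, and $\lfloor t/2\rfloor$ left vertices inside it. This earns at least $\lfloor t/2\rfloor$. A policy with the stated ratio therefore earns at least $cn^{2\gamma-1}\lfloor t/2\rfloor=\Omega(n^{3\gamma/2})$.

In the NO case, a run that befriends a cautious user leaves at least $t/2\ge n^\xi$ right vertices unrequested, for large $n$. These vertices and the cautious friends form a biclique of the input graph. So there are fewer than $n^\xi$ cautious friends, and the benefit is at most $n^{\gamma/2}+200$.

(b) Let $\beta=\lambda_0/(1-\lambda_0)$, and let $h$ be a large constant integer. Use (H2) with $M=4(1+h^3)$ and $\eta=1/(Mh^3)$.

For each $x\in[n]$ and $i\in[h]$, create a group $(x,i)$ of $s=n^{h+1}$ reckless users, each with benefit $\beta$ and acceptance probability $2/(hs)$. For each tuple $(x_1,\dots,x_h)\in[n]^h$, create a cautious user with threshold 2 and benefit $\sum_y\prod_iK(y,x_i)$. Join it to all members of the groups $(x_i,i)$. Let $k=\delta nhs+n^h$.

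The cautious users have total benefit $n$, and those adjacent to any one group have total benefit 1. Lemma 1 gives $\lambda\ge\lambda_0$. For a set $S\subseteq[n]$, write $\sigma(y)=K(\{y\},S)$.

In the YES case, request all groups $(x,i)$ with $x\in S$, and then all unlocked cautious users. The tuples in $S^h$ have total benefit
$$\sum_y\sigma(y)^h\ge\sum_{y\in S}\big(1-h(1-\sigma(y))\big)\ge(1-h\eta)\delta n.$$
Each of them is unlocked with probability tending to $1-3e^{-2}>0.593$. So $\mathrm{OPT}\ge(2\beta+0.59)\delta n$ for large $h$ and $n$.

In the NO case, consider any policy. Its number of reckless friends is dominated by a binomial variable of mean $2\delta n+o(1)$. These friends contribute at most $(2\beta+o(1))\delta n$ in expectation. Every cautious friend has two hits, either in the same group or in different groups.

After a first member of a group accepts, a second does so with probability at most $2/h$. So cautious users with two hits in one group contribute at most $(4/h+o(1))\delta n$ in expectation.

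For the others, let $S$ be the set of $x$ such that some group $(x,i)$ contains a friend. Except with exponentially small probability, $|S|\le4\delta n$. Since $\sum_y\sigma(y)=|S|$, the set $T=\{y:\sigma(y)\ge h^{-3}\}$ then satisfies $|S\cup T|\le M\delta n$. Hence
$$\sum_y\sigma(y)^2\le h^{-3}|S|+K(S\cup T,S\cup T)\le5\delta n/h^3.$$
The tuples with at least two coordinates in $S$ have total benefit at most $\binom h2\sum_y\sigma(y)^2\le2.5\,\delta n/h$.

Altogether, every policy earns at most $(2\beta+7/h)\delta n$ in the NO case, for large $n$. As $h$ grows, the ratio of this bound to the YES bound tends to
$$\frac{2\beta}{2\beta+0.59}=\frac{2\lambda_0}{0.59+1.41\lambda_0}<3.4\lambda_0.$$
So a policy with ratio $4\lambda_0$ would separate the two cases. □

## V. Conclusion

When the probabilities next to cautious users are bounded below by constants and the budget is at least a suitable constant times $\lambda^{-1/2}$, ACCU admits ratio $\Omega(\sqrt\lambda)$, while greedy guarantees only order $\lambda$. Under SSEH and NP $\not\subseteq$ BPP this exponent is optimal, and order $\lambda$ cannot be beaten if acceptance probabilities are unrestricted.

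Two questions remain open. For constant $q$, large budgets and arbitrary edge probabilities, we place the best exponent only between $1/2$ and $2/3$. For constant $p,q$ and budgets below $\lambda^{-1/2}$, we obtain only order $k\lambda$ and do not know whether this is tight.
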